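# Whole-Session Error Bounds for Troubleshooting Systems with Few Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies approximate inference in the event-driven dynamic Bayesian networks that Warnquist, Kvarnström and Doherty introduced for vehicle troubleshooting. Their error theorem covers one operation event and takes an approximate prior as its reference. We give a deterministic diagnoser whose joint distribution is within expected total variation distance $\varepsilon$ of the exact posterior at every step. The bound holds for any adaptive choice of operation, repair and observation events within a known total mileage. Operation and repair events add no error.

For every $\delta>0$, an event takes $e^{O(\Lambda+1)}\varepsilon^{-1-\delta}N$ operations, where $N$ is the number of faults and observations and $\Lambda$ is the expected number of faults that occur. This running time needs two restrictions. Each fault affects boundedly many symptoms and observations. Each observation whose faults have non-negligible total probability is read boundedly often, and is either a disjunction or a function of boundedly many symptoms. The noise levels and the number of faults behind an observation are unrestricted.

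We also show that a guarantee for every history is NP-hard to obtain. Dropping either the bound per fault or the bound on readings would give unexpectedly fast algorithms for planted $k$-SUM.

## 1 Introduction

This paper concerns the accuracy of the diagnoser in a decision support system for troubleshooting vehicles. A planner chooses among tests, repairs and continued operation, using the fault probabilities that the diagnoser computes. The diagnoser is called many times for each decision, so its running time should be linear in the size of the model. Its answers should also remain accurate over a long sequence of events.

### 1.1 Background

Warnquist, Kvarnström and Doherty [13] give three diagnosers that run in linear time on disjunctive observations. The first treats the faults as independent after every event, following Boyen and Koller [4]. The second assumes at most one fault. The third, the *combined model*, represents single faults explicitly and uses the first method for multiple faults.

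Their main error bound [13, Theorem 2] concerns one operation event in the combined model. It compares an updated fault probability with the result of propagating the previous, already approximate, state exactly. The bound is expressed through discrepancies between the two parts of that state. It does not control these discrepancies or the dependencies lost after observations, so it does not bound the distance to the true posterior. In their example, a fault with exact probability $5.2\times10^{-3}$ is assigned $3.8\times10^{-5}$ after three events [13, Tables 2 and 5].

The standard way to reach a prescribed accuracy is to enumerate all sets of at most $k$ of the $n$ faults. This costs on the order of $n^k$, and $k$ grows as the permitted error shrinks.

### 1.2 Contributions

We introduce the *overlap model*. It conditions the prior once, on an event of probability at least $1-\varepsilon$, and then processes every event exactly. The conditioning event limits how far the observations of different faults overlap in a fixed binary tree. The main step is to prove that a short list of overlap patterns suffices, with a bound on its length that does not depend on $n$.

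Theorem 1 improves the earlier bound as follows.

| | [13, Theorem 2] | Theorem 1 |
|---|---|---|
| Reference | propagated approximate state | exact posterior |
| Events | one operation event | all three types, chosen adaptively |
| Quantity | a fault marginal | the joint distribution |
| Error added by operation | depends on the state | zero |
| Total error | not bounded | at most $\varepsilon$ in expectation |

The error statements hold for every model, given a bound on the mileage. Under the two restrictions of Section 3.2 and for bounded $\Lambda$, the time per event is $N\varepsilon^{-1-o(1)}$. It remains polynomial in $N$ and $1/\varepsilon$ when $\Lambda=O(\log N)$. The constants are large, and we make no claim about practical speed.

Sections 2 and 3 state the problem and the model. Section 4 presents the diagnoser, the main theorem and two hardness results. Related work and conclusions follow, and the longer proofs are in the appendix.

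## 2 Problem Formulation

A *session* is a sequence of events that starts with a new vehicle. An operation event drives the vehicle a distance $\Delta$, a repair event removes a specified fault, and an observation event returns a binary outcome. The *history* $H_t$ consists of the first $t$ events and their outcomes.

A *planner* is any rule that chooses the next event, or ends the session, using $H_t$ and independent randomness. In particular, it may use the diagnoser's output. We assume that the total distance never exceeds a known number $M$. The number of events is not bounded.

After each event, the diagnoser must report the probabilities of all faults and symptom causes. On request, it must report the outcome probabilities of an observation that may be made next. We compare these values with $\Pr(\cdot\mid H_t)$.

Running time counts arithmetic operations, comparisons and evaluations of elementary functions. Looking up an outcome probability when at most one fault is present counts as one operation.

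## 3 Diagnostic Model

We use the model of [13, Section 5], with $n$ faults, $m$ observations and $N=n+m$. The *local state* $Z_i^t$ records whether fault $i$ is present at step $t$ and which symptoms it is actively causing. For a fixed sequence of events, the local states evolve independently:

- Fault $i$ is present initially with probability $p_{\mathsf{fail},i}$. If absent, it occurs during an operation event with probability $1-e^{-\lambda_{\mathsf{fail},i}\Delta}$.
- When the fault appears, it causes each of its symptoms $j$ independently with probability $p_{i,j}$. During operation, each such cause is redrawn at rate $\lambda_{i,j}$.
- A repair makes the fault absent and its causes inactive. An observation changes no local state.

A symptom is present if some fault is causing it. An observation reports a Boolean function of the symptoms, with independent noise. Its false positive and false negative probabilities may be any numbers in $[0,1]$.

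### 3.1 Faults That Occur

Draw in advance, independently for each fault, the mileage of its first occurrence. This is zero with probability $p_{\mathsf{fail},i}$ and otherwise exponential with rate $\lambda_{\mathsf{fail},i}$. Use fresh randomness for everything else. By memorylessness, this reproduces the model under every planner.

Let $X$ be the set of faults whose first occurrence is at mileage at most $M$. The set $X$ does not depend on the planner, and faults outside it are absent throughout the session. The events $i\in X$ are independent, with probabilities
$$p_i=1-(1-p_{\mathsf{fail},i})e^{-\lambda_{\mathsf{fail},i}M}.$$
Put $\Lambda=\sum_i p_i$ and $p^A=\prod_{i\in A}p_i$. Then $\sum_Ap^A=\prod_i(1+p_i)\le e^\Lambda$.

### 3.2 Fan-Out and Load

Let $O_i$ be the set of observations that depend on a symptom of fault $i$. The *fan-out* $d\ge1$ is an integer that bounds, for every $i$, both $|O_i|$ and the number of symptoms that $i$ can cause.

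The *load* of observation $o$ and the total load are
$$\ell_o=\sum_{i:\,o\in O_i}p_i,\qquad L=\sum_o\ell_o\le d\Lambda.$$
We discard faults with $p_i=0$. We also discard observations with zero load, which carry no information, and assume that some observation remains.

Fix $\varepsilon\in(0,1)$. An observation is *heavy* if $\ell_o>\varepsilon/(2L)$ and *light* otherwise. At most $2L^2/\varepsilon$ observations are heavy. The *width* $\beta_o$ is 1 if $o$ reports a symptom or a disjunction of symptoms. Otherwise it is the number of symptoms in its Boolean function.

**Definition 1 (Limited Planner).** A planner is *$b$-limited* if it reads each heavy observation $o$ at most $b/\beta_o$ times.

Our two restrictions are that $d$ and $b$ are bounded. Light observations may have any Boolean function and may be read any number of times. An observation may depend on all $n$ faults, much as the trouble code for low rail pressure in [13] depends on almost all of them.

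## 4 Diagnostic Inference

If no observation is affected by two of the faults that occur, the likelihood factors over these faults. To use this, we must sum over sets of faults while keeping track of which observations they have in common. We do so at a resolution adapted to the loads.

### 4.1 Observation Tree

Number the observations arbitrarily and assign to $o$ the point
$$\xi_o=\frac1L\Big(\sum_{o'<o}\ell_{o'}+\frac{\ell_o}{2}\Big),$$
as in the code of Gilbert and Moore [8]. The *observation tree* has root $[0,1)$ at depth zero. A node containing at least two of the points is *internal*, and its children are those of its two halves that contain a point. A node containing exactly one point is a *leaf*, which we identify with that observation.

Let $\ell(v)$ be the total load of the observations in node $v$. The first and last points of an internal node are at least $\ell(v)/(2L)$ apart. Hence
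$$\ell(v)\le 2L\,2^{-h}\quad\text{for every internal node $v$ at depth $h$.}\tag{1}$$

A *subtree* is a possibly empty set of nodes that is closed under taking ancestors. Its *tips* are its nodes with no child in it. Fault $i$ *touches* a node if the node contains an observation of $O_i$. The tips of a subtree are disjoint intervals, so a fault touches at most $d$ of them.

For a set $A$ of faults, let $T(A)$ be the subtree of nodes touched by at least one member of $A$. The *overlap* $J(A)$ is the subtree of nodes touched by at least two members.

**Example 1.** Four observations with equal loads give the complete binary tree of depth two. Two faults with observation sets $\{1\}$ and $\{3\}$ overlap only in the root. For $\{1\}$ and $\{2\}$, the overlap also contains the left child. For $\{2\}$ and $\{2,4\}$, it contains leaf 2 as well.

### 4.2 Overlap Model

Let $k$ be the least integer with $k\ge\max\{1,\Lambda\}$ and $\Lambda^{k+1}/(k+1)!\le\varepsilon/4$. Define
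$$K=dk,\qquad u=\big\lceil 3d\big(K(9+\ln(4d))+\ln(4/\varepsilon)\big)\big\rceil,\qquad s=4u,$$
$$B=\binom{s+K}{K},\qquad \Gamma=(e^\Lambda B^d)^{(d+1)/2},\qquad \tau=\Big(\frac{\varepsilon}{4\Gamma}\Big)^2.$$
These numbers depend only on $d$, $\Lambda$ and $\varepsilon$. For a subtree $J$, let
$$\pi(J)=\Pr\big(|X|\le k,\ J\subseteq J(X)\big).$$

**Lemma 1 (Overlaps Are Small).** $\Pr(|X|\le k,\ |J(X)|>s)\le\varepsilon/4$.

*Proof.* See A.1. □

**Lemma 2 (Few Overlaps Are Likely).** $\sum_{J:\,|J|\le s}\sqrt{\pi(J)}\le\Gamma$.

*Proof.* See A.2. □

The square root in Lemma 2 reflects that each node of an overlap must be touched by two different faults. It is the reason why the exponent of $1/\varepsilon$ in the running time does not grow with $d$.

**Definition 2 (Overlap Model).** Let $\mathcal J$ be the list of subtrees $J$ that have $|J|\le s$ and $\pi(J)\ge\tau$ and contain no light leaf. Let
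$$\mathcal G=\{A:\ |A|\le k,\ J(A)\in\mathcal J\}.$$
The *overlap model* is the diagnostic model conditioned on $X\in\mathcal G$.

The empty subtree is in $\mathcal J$, so $\mathcal G$ contains the empty set and all single faults.

**Lemma 3 (Size and Coverage).** $|\mathcal J|\le4\Gamma^2/\varepsilon$ and $\Pr(X\notin\mathcal G)\le\varepsilon$.

*Proof.* Lemma 2 gives $|\mathcal J|\sqrt\tau\le\Gamma$, which is the first claim. If $X\notin\mathcal G$, one of the following four events occurs.

1. $|X|>k$. This has probability at most $\sum_{|A|=k+1}p^A\le\Lambda^{k+1}/(k+1)!\le\varepsilon/4$.
2. $|X|\le k$ and $|J(X)|>s$. By Lemma 1, this has probability at most $\varepsilon/4$.
3. $J(X)$ contains a light leaf. This has probability at most $\sum_{o\text{ light}}\ell_o^2/2\le\varepsilon/4$.
4. $|X|\le k$, $|J(X)|\le s$ and $\pi(J(X))<\tau$. By Lemma 2, this has probability at most $\sum_{|J|\le s,\ \pi(J)<\tau}\pi(J)\le\sqrt\tau\,\Gamma=\varepsilon/4$. □

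### 4.3 Overlap State

Fix a history and treat its events as a fixed schedule. For $J\in\mathcal J$, let $U=U(J)$ be the set of observations whose leaves belong to $J$. They are all heavy, and $|U|\le K$ because $\pi(J)>0$.

We expand the likelihood of the outcomes in $U$ as in Quickscore [9]. For a disjunction, the probability of an outcome is an affine function of the indicator that all relevant causes are inactive. For any other observation, it is a multilinear polynomial in the $\beta_o$ indicators that a symptom is absent. In both cases there are at most $2^{\beta_o}$ terms, each a constant times a product over faults. Under a $b$-limited planner, the likelihood of all outcomes in $U$ is therefore a sum of at most $2^{bK}$ terms,
$$\sum_a\gamma_a\prod_{i=1}^n h_{a,i}.\tag{2}$$
Here $h_{a,i}$ is the indicator that certain causes of fault $i$ are inactive at certain steps. It equals 1 if $i\notin X$.

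For an observation $o$, let $\nu_o$ be the likelihood of its outcomes so far when all faults are absent. Let $g_{o,i}$ be this likelihood as a function of the trajectory of fault $i$ when all other faults are absent.

We also split the local state "absent" into two states. The fault is *waiting* before its first occurrence, and *repaired* when it is absent later. This gives at most $2^d+2$ local states.

**Definition 3 (Overlap State).** An *overlap state* stores the numbers $\nu_o$ and, for each $J\in\mathcal J$, the coefficients $\gamma_a$ and the vectors
$$\alpha_{J,a,i}(z)=p_i\,\mathbb E\Big[\mathbf 1\{Z_i^t=z\}\,h_{a,i}\prod_{o\in O_i\setminus U}g_{o,i}\ \Big|\ i\in X\Big].$$
The expectation is over the dynamics of fault $i$ alone.

Initially every $\nu_o$ is 1 and each $J$ has one term, with coefficient 1. The vector of fault $i$ has mass $p_i-p_{\mathsf{fail},i}$ on "waiting". It has mass $p_{\mathsf{fail},i}$ on the present states, distributed according to the probabilities $p_{i,j}$.

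### 4.4 Transitions

Given $i\in X$, the refined local state is a Markov chain. Definition 3 can therefore be maintained exactly by forward updates.

**Operation Events.** Multiply each vector by the transition matrix of its fault. If the mileage before the event is $M_t$, a waiting fault occurs with probability
$$\frac{1-e^{-\lambda_{\mathsf{fail},i}\Delta}}{1-e^{-\lambda_{\mathsf{fail},i}(M-M_t)}}.$$
When the denominator is zero, so is the waiting mass. The other transitions are those of Section 3.

**Repair Events.** In each vector of the repaired fault, move the mass of the present states to "repaired".

**Observation Events.** When $o$ is read, multiply $\nu_o$ by the probability of the outcome with no faults present. Then treat each $J$ as follows.

- If $o\notin U$, consider the faults $i$ with $o\in O_i$. Multiply $\alpha_{J,a,i}(z)$ by the probability of the outcome when $i$ is in state $z$ and all other faults are absent.
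- If $o\in U$, make one copy of each term of (2) for each term in the expansion of the new outcome. Multiply the copy's coefficient by the new coefficient, and its vectors by the new indicators.

**Lemma 4 (Exact Inference in the Overlap Model).** Suppose that the planner is $b$-limited, and let
$$W=(k+1)(K+1)\binom{2s+1+K}{K}^2.$$
Each of the following takes $O_{d,b}\big(|\mathcal J|\,2^{bK}W s^{O(1)}N\big)$ operations:

- constructing $\mathcal J$ and the initial state;
- performing a transition;
- computing all fault and symptom-cause probabilities, or one outcome probability, under $\Pr(\cdot\mid H_t,X\in\mathcal G)$ whenever this distribution is defined.

*Proof.* See A.3. □

### 4.5 Error and Complexity

Let $\mathcal E_t$ be the total variation distance between the distributions of $(X,Z^0,\dots,Z^t)$ under $\Pr(\cdot\mid H_t,X\in\mathcal G)$ and under $\Pr(\cdot\mid H_t)$. If the former is undefined, the diagnoser reports arbitrary probabilities and we set $\mathcal E_t=1$. All reported probabilities are simultaneously within $\mathcal E_t$ of their exact values.

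**Theorem 1 (Error of All Transitions in the Overlap Model).** Let $\varepsilon\in(0,1)$. Consider any model of Section 3 and any planner whose total mileage is at most $M$.

(a) We have $\mathbb E[\mathcal E_t]\le\varepsilon$ at every step $t$, and also at every finite stopping time. For every $\eta>0$,
$$\Pr\big(\mathcal E_t\ge\eta\text{ for some }t\big)\le\varepsilon/\eta.$$

(b) If event $t+1$ is an operation or repair event, then $\mathcal E_{t+1}=\mathcal E_t$.

(c) Suppose that the model has fan-out $d$ and the planner is $b$-limited. For every $\delta>0$, there is a constant $C=C(d,b,\delta)$ such that the preprocessing, each event and each outcome query take at most
$$C\,e^{C\Lambda}\,\varepsilon^{-1-\delta}\,N$$
operations. The diagnoser is deterministic, and this time bound holds for every history.

*Proof.* See A.4. □

The one-step quantity bounded in [13, Theorem 2] can also be made identically zero. After an operation event, replace the previously reported probability $\hat p$ of fault $i$ by $1-e^{-\lambda_{\mathsf{fail},i}\Delta}(1-\hat p)$. The exact probability obeys the same recursion, so the marginal error is multiplied by $e^{-\lambda_{\mathsf{fail},i}\Delta}$ and remains at most $\mathcal E_{t+1}$.

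One may be interested only in sessions with some rare feature, such as a particular trouble code. If that feature has probability $\rho$, the conditional expected error is at most $\varepsilon/\rho$.

### 4.6 Limitations

The next theorem explains the expectation in Theorem 1(a) and the restrictions in Theorem 1(c). Here transition probabilities are rational and time is measured in bit operations. Let $S$ be the bit length of the model and the history together.

In *planted $\kappa$-SUM*, we are given $n$ independent uniform integers from $[0,n^{\kappa+1})$ and the sum of a uniformly random $\kappa$-subset of them. The task is to find a $\kappa$-subset with that sum. Known algorithms take time $n^{\Omega(\kappa)}$; see [1] for closely related hardness assumptions.

**Theorem 2 (Hardness without the Restrictions).** Consider models with $\Lambda\le1$ in which every observation is a noise-free reading of one symptom.

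(a) Unless P = NP, no deterministic algorithm with running time polynomial in $S$ and $1/\varepsilon$ approximates all fault probabilities within $\varepsilon$ for every possible history. This holds even for $d=3$ and $b=1$.

(b) Suppose that, for every fixed schedule, a diagnoser outputs final fault probabilities whose largest error has expectation at most $\varepsilon$. Suppose that its running time is $f(\varepsilon,d)S^c$, or that it is $f(\varepsilon,b)S^c$, for some function $f$ and constant $c$. Then there is a constant $c'$ such that, for every fixed $\kappa$, planted $\kappa$-SUM can be solved with probability at least $1/2$ in time $O_\kappa(n^{c'})$.

*Proof.* See A.5. □

## 5 Related Work

The model and the event types are due to Warnquist et al. [13]. Boyen and Koller [4] bound the error of factored filtering in terms of a projection error and a mixing rate. Here faults persist until they are repaired, so there is little mixing to exploit. Rebeschini and van Handel [11] and Rimella and Whiteley [12] obtain local error bounds that are uniform in time and dimension. They require local structure and conditions of Dobrushin type. Theorem 1 allows noise-free observations of arbitrarily many faults, but its running time is exponential in $\Lambda$.

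Concentrating on probable diagnoses is a classical idea; see de Kleer [5] and the average-case analysis of Poole [10]. The identity between discarded prior mass and expected posterior error, used in A.4, is standard. The difficulty is to sum over a set of large prior mass in linear time. If all $p_i=\Lambda/n$, then for any fixed $j$ and sufficiently small fixed $\varepsilon$, such a set has $\Omega(n^j)$ members.

Heckerman's Quickscore [9] is exact for static noisy-OR networks. Its cost is exponential in the number of positive findings, including false positives. With the false negatives of Section 3, negative findings must be expanded too. We use his expansion only on the at most $K$ observations that are shared.

Enforcing disjointness by remembering only coarse classes is the idea of color coding [3], which Alon and Gutner [2] made deterministic for approximate counting. The observation tree plays a similar role here. It also partitions the fault sets exactly and accounts for faults that do share observations. The inequality used in A.2 is a special case of Finner's [6].

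Zhao, Yuan and Liu [14] recently showed that minimum-weight explanations of sparse parity checks can be found in expected linear time at low error rates. Their result allows a linear number of errors, but it needs bounded degrees on both sides and returns one explanation rather than posterior probabilities. Neither result implies the other.

## 6 Conclusion

The one-step error bound for the combined model can be replaced by a bound for a whole adaptive session of bounded mileage, measured against the exact joint posterior. With bounded fan-out, a $b$-limited planner and a bounded expected number of faults, expected error $\varepsilon$ costs $N\varepsilon^{-1-o(1)}$ operations per event.

The dependence on $d$ and $b$ is severe. For the 47-fault fuel injection system of [13], direct enumeration has a better bound than ours. Whether a smaller, empirically chosen list of overlaps gives a practical diagnoser remains to be tested.

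## Appendix A Proofs

### A.1 Proof of Lemma 1

We first prove a counting bound and a probability bound.

*Counting subtrees.* If $|A|\le k$, then for every integer $x\ge0$,
$$\#\{R\subseteq T(A):\ R\text{ a subtree},\ |R|\le x\}\le\binom{x+K}{K}.\tag{3}$$
Indeed, $T(A)$ is a union of at most $K$ paths from the root. Order them, and remove from each the nodes of the earlier ones. This partitions $T(A)$ into at most $K$ descending paths. A subtree meets each of these in an initial segment. It is therefore determined by $K$ nonnegative lengths with sum at most $x$.

*Touching a subtree.* If a subtree $R$ consists of internal nodes of the observation tree, then
$$\Pr(R\subseteq T(X))\le e^{8L}\,2^{-|R|/d}.\tag{4}$$

We may assume $R\ne\emptyset$. For a tip $v$ of $R$, let $h_v$ be its depth and let $r_v$ be the number of its ancestors that have two children in $R$. A walk from the root that chooses uniformly among the children in $R$ ends at $v$ with probability $2^{-r_v}$. Thus $\sum_v2^{-r_v}=1$.

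Put $\omega_v=2+h_v-r_v$. There are fewer nodes with two children in $R$ than there are tips. Every node with one child in $R$ is an ancestor of some tip, and $v$ has exactly $h_v-r_v$ such ancestors. Therefore $|R|\le\sum_v\omega_v$. By (1),
$$\sum_v\ell(v)2^{\omega_v}\le8L\sum_v2^{-r_v}=8L.$$

Write $i\sim v$ if fault $i$ touches the tip $v$, and let $Y_i=\sum_{v:\,i\sim v}\omega_v$. This sum has at most $d$ terms, so
$$2^{Y_i/d}\le1+\sum_{v:\,i\sim v}2^{\omega_v}.$$
If $R\subseteq T(X)$, then $\sum_{i\in X}Y_i\ge|R|$. Markov's inequality and independence give
$$\Pr(R\subseteq T(X))\le2^{-|R|/d}\prod_i\big(1-p_i+p_i2^{Y_i/d}\big)\le2^{-|R|/d}\exp\Big(\sum_v2^{\omega_v}\sum_{i:\,i\sim v}p_i\Big).$$
Since $\sum_{i:\,i\sim v}p_i\le\ell(v)$, this proves (4).

*Large overlaps.* Suppose $|X|\le k$ and $|J(X)|>4u$. In a binary subtree, the number of tips exceeds the number of other nodes by at most one. Hence $J(X)$ contains at least $2u$ internal nodes.

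Split $X$ uniformly at random into two parts. Each node of $J(X)$ is touched by both parts with probability at least $1/2$. So for some $A\subseteq X$, the set $T(A)\cap T(X\setminus A)$ contains at least $u$ internal nodes. These form a subtree, which can be pruned to a subtree $R$ with exactly $u$ nodes.

For fixed $A$ and $R$, the events $A\subseteq X$ and $R\subseteq T(X\setminus A)$ are independent, and the latter implies $R\subseteq T(X)$. A union bound over $A$ and $R$, using (3) and (4), gives
$$\Pr(|X|\le k,\ |J(X)|>s)\le e^{\Lambda}\binom{u+K}{K}e^{8L}2^{-u/d}.$$

The binomial theorem gives $\binom{u+K}{K}\le(1+x)^u(1+1/x)^K$ for $x>0$. With $x=1/(3d)$, this is at most $e^{u/(3d)}(4d)^K$. Since $\Lambda\le K$, $L\le K$ and $\ln2>2/3$, the probability is at most
$$e^{9K}(4d)^Ke^{-u/(3d)}\le\varepsilon/4$$
by the choice of $u$.

### A.2 Proof of Lemma 2

For subtrees $R_1,\dots,R_d$ with at most $s$ nodes each, define
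$$F(R_1,\dots,R_d)=\sum_{\substack{A:\ |A|\le k\\ R_1\cup\dots\cup R_d\subseteq T(A)}}p^A.$$
By (3),
$$\sum_{R_1,\dots,R_d}F(R_1,\dots,R_d)\le e^\Lambda B^d.\tag{5}$$

Fix $J$ with $|J|\le s$, and suppose $|X|\le k$ and $J\subseteq J(X)$. For each tip of $J$, choose two distinct faults of $X$ that touch it and join them by an edge. The resulting multigraph on $X$ has maximum degree at most $d$. It therefore has a proper coloring with $d+1$ colors. Let $A_0,\dots,A_d$ be the color classes.

For colors $c\ne c'$, let $R_{cc'}=R_{c'c}$ consist of the tips whose edge has colors $c$ and $c'$, together with their ancestors. Then
$$J=\bigcup_{c<c'}R_{cc'},\qquad R_{cc'}\subseteq T(A_c)\cap T(A_{c'}).$$

Fixed disjoint sets $A_0,\dots,A_d$ are all contained in $X$ with probability $\prod_cp^{A_c}$. Taking a union bound and then dropping disjointness, we get
$$\pi(J)\le\sum_{(R_{cc'}):\ \bigcup R_{cc'}=J}\ \prod_{c=0}^dF\big((R_{cc'})_{c'\ne c}\big).$$
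The square root is subadditive, and each family $(R_{cc'})$ has only one union. Hence
$$\sum_{|J|\le s}\sqrt{\pi(J)}\le\sum_{(R_{cc'})}\ \prod_{c=0}^d\sqrt{F\big((R_{cc'})_{c'\ne c}\big)},\tag{6}$$
where each $R_{cc'}$ ranges over all subtrees with at most $s$ nodes.

Each summation index in (6) occurs in exactly two factors. By the Cauchy–Schwarz inequality, multiplying two arrays and summing over their common indices gives an array whose Euclidean norm is at most the product of their norms. Applying this $d$ times bounds (6) by the product of the Euclidean norms of the $d+1$ factors. By (5), each norm is at most $(e^\Lambda B^d)^{1/2}$, so the product is at most $\Gamma$.

### A.3 Proof of Lemma 4

The probability that the planner makes the choices recorded in $H_t$ is a function of $H_t$ alone. It cancels in Bayes' rule, so we may compute with a fixed schedule.

*The likelihood for one overlap.* Fix $J\in\mathcal J$ and $U=U(J)$. Let $V=\{o\notin U:\nu_o=0\}$. For $o\notin U$, put $\nu'_o=1$ if $o\in V$ and $\nu'_o=\nu_o$ otherwise. Define
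$$w_{a,i}(z)=\frac{\alpha_{J,a,i}(z)}{\prod_{o\in O_i\setminus U}\nu'_o},\qquad w_{a,i}=\sum_zw_{a,i}(z).$$

If $J(A)=J$, the sets $O_i\setminus U$ for $i\in A$ are pairwise disjoint. Given $X=A$, an observation $o\notin U$ therefore contributes $g_{o,i}$ if it belongs to $O_i$ for some $i\in A$, and $\nu_o$ otherwise. The product of these contributions vanishes unless the sets $O_i$, $i\in A$, cover $V$. By disjointness, they cover $V$ exactly when $\sum_{i\in A}|O_i\cap V|=|V|$.

Using (2) and the independence of the trajectories, we obtain
$$\Pr(\text{outcomes},\ |X|\le k,\ J(X)=J)=\Big(\prod_{o\notin U}\nu'_o\Big)\sum_a\gamma_aQ_a,\tag{7}$$
where
$$Q_a=\sum_A\ \prod_{i\in A}w_{a,i}\prod_{i\notin A}(1-p_i).\tag{8}$$
The sum in (8) is over the sets $A$ with $|A|\le k$, $J(A)=J$ and $\sum_{i\in A}|O_i\cap V|=|V|$.

*Evaluating (8).* Let $J^+$ consist of the root, the nodes of $J$ and their children. Then $|J^+|\le2s+1$. If $J(A)$ has a node outside $J$, a shallowest such node belongs to $J^+$. Thus $J(A)=J$ if and only if $J(A)\cap J^+=J$.

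Process the faults in order, deciding for each whether to include it. Summarize the set $A$ chosen so far by
$$\Big(|A|,\ \sum_{i\in A}|O_i\cap V|,\ T(A)\cap J^+,\ J(A)\cap J^+\Big),$$
and discard sets with more than $k$ members. The summary can be updated when a new fault $i$ is included, because
$$T(A\cup\{i\})=T(A)\cup T(\{i\}),\qquad J(A\cup\{i\})=J(A)\cup\big(T(A)\cap T(\{i\})\big).$$
The final summary determines whether $A$ occurs in (8).

The last two entries of a summary are subtrees of $J^+$ with at most $K$ tips, and a subtree is determined by its tips. Each of them therefore has at most $\sum_{j\le K}\binom{2s+1}{j}\le\binom{2s+1+K}{K}$ possible values. So there are at most $W$ summaries. Keeping the total weight of each summary evaluates $Q_a$ in $O_d(nWs^{O(1)})$ operations. A backward pass through the same table gives all the derivatives $\partial Q_a/\partial w_{a,i}$ at the same cost.

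*Queries.* Summing (7) over $J\in\mathcal J$ gives $\Pr(\text{outcomes},X\in\mathcal G)$. Let $z$ be a state in which fault $i$ is present. To add the condition $Z_i^t=z$, replace $Q_a$ in (7) by $w_{a,i}(z)\,\partial Q_a/\partial w_{a,i}$. This is valid because (8) is multilinear. Summation and division now give all fault and symptom-cause probabilities. An outcome probability is the ratio of the values of $\Pr(\text{outcomes},X\in\mathcal G)$ after and before a trial transition.

A transition updates at most $|\mathcal J|2^{bK}n$ vectors, each of length at most $2^d+2$.

*Preprocessing.* Only nodes of depth at most $s$ are needed, and they can be built in $O_d(Ns)$ operations. The recursion above computes $\pi(J)$ if we use the weights $p_i$, take $V=\emptyset$, and accept when $J\subseteq J(A)$. Every subtree of a member of $\mathcal J$ is also a member. We can therefore generate $\mathcal J$ from the empty subtree by testing the at most $s+1$ one-node extensions of each member found.

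### A.4 Proof of Theorem 1

Conditioning a distribution on an event moves it, in total variation, by exactly the probability of the complement. Hence, including the case where the conditional distribution is undefined,
$$\mathcal E_t=\Pr(X\notin\mathcal G\mid H_t).$$
We keep the history constant once the session ends. Then $(\mathcal E_t)$ is a martingale with values in $[0,1]$, and its mean is at most $\varepsilon$ by Lemma 3. Optional stopping and Doob's maximal inequality give (a).

The choice of the next event is conditionally independent of $X$ given $H_t$. Operation and repair events have no outcome, so they leave the conditional distribution of $X$ unchanged. This gives (b).

For (c), Lemmas 3 and 4 bound the time by
$$O_{d,b}\big(N\varepsilon^{-1}\,e^{(d+1)\Lambda}B^{d(d+1)}\,2^{bK}Ws^{O(1)}\big).$$
Put $y=\ln(1/\varepsilon)/k$, so that $s=O_d(K(1+y))$. Using $\Lambda\le k$ and $\binom{x+K}{K}\le(e(1+x/K))^K$, we see that the time is at most
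$$N\varepsilon^{-1}(2+y)^{C_1k}\tag{9}$$
for some $C_1=C_1(d,b)$.

Choose $C_2>1$ such that $(2+y)^{C_1}\le C_2e^{\delta y/2}$ for all $y\ge0$. Then (9) is at most $N\varepsilon^{-1-\delta/2}C_2^k$.

For every $\theta>1$ and every integer $j\ge0$, we have $\Lambda^j/j!\le e^{\theta\Lambda}\theta^{-j}$. The minimality of $k$ therefore gives
$$k\le2+\Lambda+\frac{\theta\Lambda+\ln(4/\varepsilon)}{\ln\theta}.$$
Taking $\theta=C_2^{2/\delta}$ yields $C_2^k\le Ce^{C\Lambda}\varepsilon^{-\delta/2}$ for some $C=C(d,b,\delta)$. This proves (c).

### A.5 Proof of Theorem 2

Both constructions have zero failure rates, so $X$ is the set of faults present initially.

**Part (a).** Minimum vertex cover is NP-hard on graphs of maximum degree three [7]. Given such a graph on $n$ vertices, introduce a fault for each vertex, with prior odds $8^{-n}$. For each edge, introduce a symptom that either endpoint causes with probability one. Read each symptom once, and consider the history in which all readings are positive.

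The posterior is supported on the vertex covers $A$, with weights proportional to $8^{-n|A|}$. Covers that are not minimum have total probability at most $2^n8^{-n}=4^{-n}$. The sum of the fault probabilities is therefore within $n4^{-n}\le1/4$ of the minimum cover size. With $\varepsilon=1/(5n)$, rounding the sum of the approximations gives that size.

**Part (b).** Fix $\kappa$ and let $n\to\infty$. Write the $i$th input integer in base $n$, with digits $x_{i,1},\dots,x_{i,\kappa+1}$, and put $x_{i,0}=1$. Introduce $n$ faults with $p_i=1/n$, and symptoms $j=0,\dots,\kappa+1$ with
$$p_{i,j}=1-(1-1/n)^{x_{i,j}}.$$
Given $X$, symptom $j$ is absent with probability $(1-1/n)^{y_j(X)}$, where $y_j(X)=\sum_{i\in X}x_{i,j}$.

We obtain $n^3$ conditionally independent readings of each symptom in one of two ways.

- Make $n^3$ copies of the symptom and read each copy once. Then $b=1$.
- Read the same symptom $n^3$ times, separated by operation events with $e^{-\lambda_{i,j}\Delta}=2^{-n}$. Then $d=\kappa+2$. Except with probability $o(1)$, every cause of a present fault is redrawn between readings. So the readings are within total variation $o(1)$ of independent ones.

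In both cases $S=O_\kappa(n^6)$.

*The posterior identifies $X$.* With probability $1-o(1)$, we have $|X|\le(\log_2n)/8$. In that case $(1-1/n)^{y_j(X)}$ differs from every other integer power of $1-1/n$ by at least $4^{-|X|}/n\ge n^{-5/4}$. By Hoeffding's inequality, rounding the observed frequencies recovers the vector $y(X)$ with probability $1-o(1)$.

Let $X'$ be a sample from the exact posterior. It has the same joint distribution with the input integers and the readings as $X$ does. Hence $y(X')=y(X)$ with probability $1-o(1)$. When $|X|=\kappa$, this equality says that $X'$ is a $\kappa$-set with the same sum as $X$. The probability that another such set exists is at most $n^\kappa n^{-\kappa-1}=1/n$.

Now $\Pr(|X|=\kappa)\to1/(e\,\kappa!)$. Conditionally on $|X|=\kappa$, the posterior therefore gives mass at least $3/4$ to $X$ with probability $1-o(1)$.

Run the assumed diagnoser with $\varepsilon=1/(50\,\kappa!)$. By Markov's inequality, the conditional probability that its largest error is at least $1/4$ is at most $4e/50+o(1)<1/4$. Thus the faults with reported probability above $1/2$ are exactly $X$, with conditional probability at least $3/4-o(1)$.

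*The solver.* Conditionally on $|X|=\kappa$, the set $X$ is a uniformly random $\kappa$-subset. Its sum determines $y(X)$ once the $\kappa$ carries between digits are known, and each carry lies in $\{0,\dots,\kappa-1\}$.

The solver tries all $\kappa^\kappa$ choices of carries, skipping those that give a negative $y_j$. For each remaining choice, it simulates the readings, runs the diagnoser within its time bound, and checks the size and sum of the resulting set. For large $n$, the correct choice succeeds with probability at least $1/2$. The total time is $O_\kappa(n^{c'})$, where $c'$ depends only on $c$.

## References

[1] S. Agrawal, S. Saha, N. I. Schwartzbach, A. Vanukuri, and P. N. Vasudevan. k-SUM in the sparse regime. In *Advances in Cryptology (CRYPTO)*, 2024.

[2] N. Alon and S. Gutner. Balanced families of perfect hash functions and their applications. *ACM Transactions on Algorithms*, 6(3), 2010.

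[3] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

[4] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, pages 33–42, 1998.

[5] J. de Kleer. Focusing on probable diagnoses. In *Proceedings of the 9th National Conference on Artificial Intelligence*, 1991.

[6] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4):1893–1901, 1992.

[7] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[8] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38(4):933–967, 1959.

[9] D. Heckerman. A tractable inference algorithm for diagnosing multiple diseases. In *Uncertainty in Artificial Intelligence 5*, pages 163–172, 1990.

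[10] D. Poole. Average-case analysis of a search algorithm for estimating prior and posterior probabilities in Bayesian networks with extreme probabilities. In *Proceedings of the 13th International Joint Conference on Artificial Intelligence*, 1993.

[11] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25(5):2809–2866, 2015.

[12] L. Rimella and N. Whiteley. Exploiting locality in high-dimensional factorial hidden Markov models. *Journal of Machine Learning Research*, 23, 2022.

[13] H. Warnquist, J. Kvarnström, and P. Doherty. A modeling framework for troubleshooting automotive systems. *Applied Artificial Intelligence*, 30(3):257–296, 2016.

[14] Y. Zhao, Y. Yuan, and D. E. Liu. Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time. arXiv:2612.37329, 2026.
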